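\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Exact minimax risk of tail estimators based on the largest observations
under a bias condition for group maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
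We consider the regularly varying distributions on a normed cone for which the
group estimator of the tail index, or of the spectral measure of a fixed set,
rests on a statistic with bias at most $Am^{-\zeta}$ in groups of size $m$. We
study the minimax quadratic risk, over this class and a compact parameter
interval, of all estimators that use only the $k$ largest of $N$ observations.
Put $n_*=N^{2\zeta/(1+2\zeta)}$. The optimal order $1/n_*$, which the group
estimators reach with $n_*$ groups, is attainable if and only if $k$ is at least
of order $n_*\log N$. If $k\to\infty$ and $k=o(n_*\log N)$, the normalized risk is
equivalent to $1/\ell$, where $\ell=k\{1-\log\ell/(2\zeta\log(N/\ell))\}$.
\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Nous \'etudions l'estimation de l'indice de queue et de la mesure spectrale d'un
ensemble fix\'e \`a partir des $k$ plus grandes de $N$ observations, lorsque le
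biais dans un paquet de taille $m$ est au plus $Am^{-\zeta}$ et que le param\`etre
reste dans un intervalle compact. La vitesse minimax est atteinte si et seulement
si $k$ est au moins d'ordre $N^{2\zeta/(1+2\zeta)}\log N$. Pour $k\to\infty$
n\'egligeable devant ce seuil, nous donnons un \'equivalent du risque minimax.
\end{abstract}

\section{Introduction}

Let $\K$ be a normed convex cone with unit sphere $S$, for instance $\R^d$. The
law of a random element $\xi$ of $\K$ is \emph{regularly varying}, with
\emph{tail index} $\alpha>0$ and \emph{spectral measure} $\sigma$, when
$x^\alpha\PP\{\|\xi\|>x\}$ is slowly varying and
\begin{equation}\label{rv}
\PP\Big\{\frac{\xi}{\|\xi\|}\in\cdot\;\Big|\;\|\xi\|>x\Big\}\Rightarrow\sigma
\quad\text{as } x\to\infty .
\end{equation}
With this convention $\sigma$ is a probability measure on $S$.

Davydov, Paulauskas and Ra\v{c}kauskas \cite{DP,DPR} proposed to estimate both
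parameters by grouping. An i.i.d.\ sample $\xi_1,\dots,\xi_N$ is cut into $n$
groups of size $m=[N/n]$. In the $i$th group one records the direction
$\theta_{m,i}$ of the element of largest norm, and the ratio $\varkappa_{m,i}$ of
the second largest norm to the largest. The estimators are given by
\begin{equation}\label{group}
\hat\sigma_N=\frac1n\sum_{i=1}^n\delta_{\theta_{m,i}},\qquad
\frac{\hat\alpha_N}{1+\hat\alpha_N}=\frac1n\sum_{i=1}^n\varkappa_{m,i}.
\end{equation}
The choice of $n$ was studied by Paulauskas \cite{P} for $\hat\alpha_N$, and by
Davydov and Liu \cite{DL} for both estimators on a cone; see also \cite{Liu}.
Their results can be put as follows.

\begin{theoremA}[\cite{P,DL}]
Let $\beta>\alpha$. If
$\PP\{\|\xi\|>x\}=C_1x^{-\alpha}+C_2x^{-\beta}+o(x^{-\beta})$, then, with
$\zeta=(\beta-\alpha)/\alpha$,
\begin{equation}\label{biasT}
\EE\varkappa_{m,1}-\frac{\alpha}{1+\alpha}=O(m^{-\zeta}).
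\end{equation}
If $\PP\{\xi/\|\xi\|\in B,\ \|\xi\|>x\}
=\sigma(B)x^{-\alpha}+Cx^{-\beta}+o(x^{-\beta})$ for the $\sigma$-continuity sets
$B$, then for these sets, with $\zeta=\min((\beta-\alpha)/\alpha,1)$,
\begin{equation}\label{biasS}
\PP\{\theta_{m,1}\in B\}-\sigma(B)=O(m^{-\zeta}).
\end{equation}
In each case the corresponding estimator is asymptotically normal at the rate
$\sqrt n$ for $n=[N^r]$, $0<r<2\zeta/(1+2\zeta)$.
\end{theoremA}

The tail expansions serve only to obtain (\ref{biasT}) and (\ref{biasS}). These
bias bounds are thus the natural hypotheses of the method. They give a mean
squared error of order $1/n_*$ for the averages in (\ref{group}) when the number
of groups is of order
\[
n_*=N^{2\zeta/(1+2\zeta)} .
\]

An obvious attempt at improvement is to replace the group maxima by the largest
observations of the whole sample, since grouping discards some large observations
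and keeps some moderate ones. This is the usual argument for threshold methods;
see the discussion in \cite{BZ}. The purpose of this paper is to determine exactly
what can be achieved in this way under the bias bounds alone.

We prove that if $k\to\infty$ and $k=o(n_*\log N)$, then in the minimax sense, for
parameters in a compact interval, the best estimators based on the $k$ largest
observations have mean squared errors $\alpha^2/\ell$ and
$\sigma(B)(1-\sigma(B))/\ell$ asymptotically, where $\ell$ solves
\begin{equation}\label{ell}
\ell=k\Big(1-\frac{\log\ell}{2\zeta\log(N/\ell)}\Big).
\end{equation}
For $k=[N^r]$, $r<2\zeta/(1+2\zeta)$, only the fraction $1-r/(2\zeta(1-r))$ of
these observations is effective. For $k=[n_*]$ the minimax risk exceeds that of
the group estimators by a factor of order $\log N/\log\log N$. The order $1/n_*$
cannot be improved even with the whole sample, and it is attainable from the $k$
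largest observations if and only if $k$ is at least of order $n_*\log N$. For the
spectral measure, each sequence of estimators already meets the lower bound, along
a subsequence, at a single law.

The closest lower bounds are those of Hall and Welsh \cite{HW} and Drees
\cite{Drees} for the tail index, and of Drees and Huang \cite{DH} for tail
dependence; see also \cite{ZB} for the spectral measure in factor models. In
\cite{HW,Drees,DH} the distance to the limit model is bounded at every high
threshold. Then $k$ of order $n_*$ is enough, and the loss in (\ref{ell}) does not
appear. Block and threshold methods are compared in \cite{DHL,BVZ,BZ} under second
order regular variation. There the two second order parameters agree when
$\zeta<1$, and the differences found for larger $\zeta$ concern particular
estimators. Our bound holds for all estimators and every $\zeta>0$. That a power
remainder for a Laplace transform, such as (\ref{biasS}), does not imply a power
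remainder at thresholds is classical in Tauberian theory \cite[Ch.~VII]{Kor}. To
our knowledge neither the risk (\ref{ell}) nor the critical order $n_*\log N$ has
been obtained before.

The upper and the lower bound come from one zero-free analytic function with
prescribed modulus on a line. Multiplication by it produces the weights of the
estimator, and division by it produces the least favourable laws. The use of such
a function is in the spirit of Carleman's formulas for analytic continuation
\cite{Aiz}.

Section \ref{sec-prel} defines the classes and the risk. The lower bounds are in
Section \ref{sec-low} and the matching estimators in Section \ref{sec-up}.
Auxiliary statements are proved in Section \ref{sec-proofs}.

\section{Preliminaries}\label{sec-prel}

For normed cones we refer to \cite{DMZ}. We need only the polar decomposition: the
observations take values in a part of $\K$ which
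$x\mapsto(\|x\|,x/\|x\|)$ identifies with $(0,\infty)\times S$. Let
$\xi_{(1)},\dots,\xi_{(N)}$ be the sample arranged by decreasing norm, ties being
broken at random.

We fix a Borel set $B\subset S$ and treat two problems together. Each has a
parameter $\vartheta$, a kernel $f$, a limit $a$ and a normalizing variance $V$:
\[
\begin{array}{lllll}
\text{(S)}&\vartheta=\sigma(B),&f(x,x')=\one_B(x/\|x\|),&a=\sigma(B),&V=a(1-a);\\[3pt]
\text{(T)}&\vartheta=\alpha,&f(x,x')=\|x'\|/\|x\|,&a=\alpha/(1+\alpha),&V=\alpha^2.
\end{array}
\]
In case (S) we assume that $B$ has an interior point $s_1$ and that $S\setminus B$
has an interior point $s_0$. In case (T), $s_1$ is any point of $S$. Let $a_m$ be
the expectation of $f$ at the two largest elements of a group of size $m$, that
is, $\PP\{\theta_{m,1}\in B\}$ or $\EE\varkappa_{m,1}$.

\begin{definition}
Fix $\zeta>0$, $A>0$ and a compact interval $J$ of positive length, contained in
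$(0,1)$ in case {\rm(S)} and in $(0,\infty)$ in case {\rm(T)}. The class $\cP$
consists of the regularly varying laws such that $\vartheta\in J$ and
\begin{equation}\label{class}
|a_m-a|\le Am^{-\zeta},\qquad m=2,3,\dots
\end{equation}
In case {\rm(S)} we also require $\sigma(\partial B)=0$.
\end{definition}

\begin{definition}
An estimator has \emph{depth} $k$ if it is a measurable function of
$\xi_{(1)},\dots,\xi_{(k)}$ and of their positions in the sample. The minimax risk
at depth $k$ is
\[
R_{N,k}=\inf_{T\text{ of depth }k}\ \sup_{\cP}\ \frac{\EE(T-\vartheta)^2}{V}.
\]
\end{definition}

Estimators may depend on $N,\zeta,A,J$. By projection they may be taken with
values in $J$. The factor
\[
\tau=1-\frac{\log\ell}{2\zeta\log(N/\ell)}
=\frac{(1+2\zeta)\log(n_*/\ell)}{2\zeta\log(N/\ell)}
\]
decreases from $1$ to $0$ as $\ell$ runs over $[1,n_*]$, so (\ref{ell}) has
exactly one root in $[1,n_*)$. From now on $\ell$ is this root, and
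\[
\tau=\ell/k,\qquad h=\ell/N,\qquad d=\zeta+3 .
\]
Our main assumption on $k=k(N)$ is
\begin{equation}\label{k}
k\to\infty,\qquad k=o(n_*\log N).
\end{equation}
It implies $k/N\to0$, $\ell\to\infty$ and $\ell/n_*\to0$. Indeed, along a
subsequence with bounded $\ell$ we would have $\tau\to1$ and bounded $k$. Along a
subsequence with $\ell\ge cn_*$ we would have $\tau=O(1/\log N)$ and
$k\ge c'n_*\log N$. The letters $c,C$ denote positive constants that depend neither
on $N$ nor on the law in $\cP$. All limit statements also hold along
subsequences.

By the randomized probability integral transform we can write $\|\xi_i\|=Q(U_i)$,
where $Q$ is non-increasing, $U_i$ is uniform on $(0,1)$, the pairs $(\xi_i,U_i)$
are i.i.d.\ copies of $(\xi,U)$, and $\xi_{(i)}$ corresponds to the $i$th smallest
value $U_{(i)}$. Put
\begin{equation}\label{rho}
\varrho(u)=\PP\Big\{\frac{\xi}{\|\xi\|}\in B\,\Big|\,U<u\Big\}\ \text{ in case (S)},
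\qquad
\varrho(u)=\frac{Q(u)}u\int_0^u\frac{dw}{Q(w)}\ \text{ in case (T)}.
\end{equation}
In both cases $0\le\varrho\le1$ and $u(1-\varrho(u))$ is non-decreasing. The
threshold estimators of $a$ are
\[
D_i=\frac1i\sum_{j=1}^i f(\xi_{(j)},\xi_{(i+1)}),\qquad 1\le i<N .
\]
Given $U_{(i+1)}=u$, the variable $D_i$ is distributed as the mean of $i$
independent variables with values in $[0,1]$ and expectation $\varrho(u)$. Taking
$i=1$ and a sample of size $m$ gives
\begin{equation}\label{am}
a_m=m(m-1)\int_0^1u(1-u)^{m-2}\varrho(u)\,du .
\end{equation}
Throughout, the variables $u$ and $v$ are related by $u=1-e^{-v}$.

\begin{remark}
By (\ref{am}), the threshold condition $|\varrho(u)-a|\le A'u^\zeta$ implies
(\ref{class}) with $A=C(\zeta)A'$. This is true for every $\zeta>0$, so we do not
impose the restriction $\zeta\le1$ of Theorem A.
\end{remark}

\section{The lower bound for the risk of estimators}\label{sec-low}

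A change in the law of the $\ell$ largest observations, large enough to move the
parameter by $\ell^{-1/2}$, violates (\ref{class}). The next lemma allows us to
cancel the resulting bias by a second change, which lies entirely below the $k$
largest observations.

\begin{lemma}\label{lem-low}
Assume {\rm(\ref{k})}. Let $\phi$ be a real $C^\infty$ function on $[0,\infty)$
with compact support, equal to $1$ on $[0,c_0]$ for some $c_0>1$. There exist real
$C^1$ functions $\phi_N$ on $(0,\infty)$ and numbers $\varepsilon_N\to0$ such that
\begin{align}
|\phi_N(x)-\phi(x)|+x|\phi_N'(x)-\phi'(x)|&\le\varepsilon_N\min(x,1/x)^d,
&&0<x\le c_0/\tau,\label{La}\\
|\phi_N(x)|&\le\varepsilon_N\sqrt\ell,&&x>0,\label{Lb}\\
\Big|\int_0^\infty se^{-sx}\phi_N(x)\,dx-1\Big|
&\le\varepsilon_N\sqrt\ell\,(h/s)^{\zeta},&&s>0.\label{Lc}
\end{align}
\end{lemma}

We postpone the proof to Section \ref{sec-proofs}.

We use the van Trees inequality \cite{GL} with the squared cosine prior. Suppose
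that the density of the data has a fixed support and is $C^1$ in
$\Delta\in[-\delta,\delta]$, with centred score and Fisher information at most
$\mathcal I$. Then for any $C^1$ function $\vartheta(\Delta)$ and any estimator
$T$,
\begin{equation}\label{vt}
\sup_{|\Delta|\le\delta}\EE_\Delta(T-\vartheta(\Delta))^2
\ge\frac{\inf|\vartheta'|^2}{\mathcal I+\pi^2/\delta^2}.
\end{equation}

\begin{theorem}\label{thm-low}
In both cases {\rm(S)} and {\rm(T)}, condition {\rm(\ref{k})} implies
$\liminf\ell R_{N,k}\ge1$. For the whole sample, $\liminf n_*R_{N,N}>0$.
\end{theorem}

\begin{proof}
\emph{The laws.} Let $\mu$ be a continuous function from $(0,1)$ into a compact
subset of $(0,1)$, with a limit $\mu(0)$ at $0$. A bar denotes the running mean,
$\bar\mu(u)=u^{-1}\int_0^u\mu$. Put
\[
b_m(\mu)=\int_0^1m(1-u)^{m-1}\mu(u)\,du-\mu(0).
\]
In case (S) let $\|\xi\|=1/U$ and, given $U$, let the direction be $s_1$ with
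probability $\mu(U)$ and $s_0$ otherwise. This law is regularly varying, with
$\sigma(\partial B)=0$, $\vartheta=\mu(0)$ and $a_m-a=b_m(\mu)$.

In case (T) choose $u_0\in(0,1]$ and let $\xi=Q(U)s_1$, where
\[
\log Q(u)=\int_u^{u_0}\gamma(w)\frac{dw}w,\qquad\gamma=\frac{\mu}{1-\bar\mu}.
\]
This law is regularly varying with $\alpha=1/\gamma(0)=1/\mu(0)-1$. The function
$u(1-\bar\mu)/Q$ vanishes at $0$ and has derivative $1/Q$, so $\varrho=1-\bar\mu$.
Integration by parts in (\ref{am}) gives $a_m-a=-b_m(\mu)$.

\emph{The perturbation.} Fix $\mu$ such that $\vartheta$ is interior to $J$ and
$\sup_{m\ge2}m^\zeta|b_m(\mu)|<A$. In case (T) we take $\mu$ constant. Fix $\phi$
as in Lemma \ref{lem-low} and $M>0$, and set
\[
\mu_\Delta(u)=\mu(u)+\Delta\phi_N(v/h),\qquad|\Delta|\le\delta=M/\sqrt\ell,\qquad
u_0=1-e^{-c_0k/N}.
\]
Then $\mu_\Delta(0)=\mu(0)+\Delta$. By (\ref{Lb}), and by (\ref{Lc}) with $s=mh$,
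\begin{equation}\label{small}
\sup|\mu_\Delta-\mu|\le M\varepsilon_N,\qquad
|b_m(\mu_\Delta)-b_m(\mu)|\le M\varepsilon_Nm^{-\zeta}.
\end{equation}
So all these laws belong to $\cP$ when $N$ is large.

Consider the censored sample, in which $\xi_i$ is revealed only if $U_i<u_0$. This
means that $\|\xi_i\|$ exceeds a level that does not depend on $\Delta$. The
number of revealed elements is binomial with mean $(c_0+o(1))k$, so it is at least
$k$ outside an event of probability at most $e^{-ck}$. Hence a $J$-valued
estimator of depth $k$ can be replaced by a function of the censored sample, with
a change of $O(e^{-ck})=o(1/\ell)$ in its risk. It remains to bound the
information $\mathcal I$ of the censored sample.

A dot denotes $\partial/\partial\Delta$, so $\dot\mu(u)=\phi_N(v/h)$. For $u<u_0$
we have $v/h<c_0/\tau$, and $v/u\to1$ uniformly. By (\ref{La}), $\dot\mu$ and
$u\dot\mu'$ are uniformly bounded on $(0,u_0)$, and
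\begin{equation}\label{L2}
\int_0^{u_0/h}\big(\dot\mu(hy)-\phi(y)\big)^2dy\to0 .
\end{equation}

\emph{Case} (S). Uniformly in $\Delta$, the information is
\[
N\int_0^{u_0}\frac{\dot\mu^2}{\mu_\Delta(1-\mu_\Delta)}\,du
\le\frac{\ell}{\mu(0)(1-\mu(0))}\Big(\int_0^\infty\phi^2+o(1)\Big).
\]
We can choose $\int\phi^2$ arbitrarily close to $1$ and $M$ arbitrarily large.
Then (\ref{vt}) gives the claim.

\emph{Case} (T). Let $\alpha_0=1/\gamma_0$ be the index at $\Delta=0$, and let
$\gamma$ and $Q$ correspond to $\mu_\Delta$. The density of $\log\|\xi\|$ at the
point $\log Q(u)>0$ is $u/\gamma(u)$. When this point is held fixed,
$\dot u=uG/\gamma$, where $G(u)=\int_u^{u_0}\dot\gamma(w)\,dw/w$. The score of one
observation is therefore $0$ for $u\ge u_0$, and for $u<u_0$ it is
\[
\frac1\gamma\Big\{\Big(1-\frac{u\gamma'}{\gamma}\Big)G-\dot\gamma\Big\}
=\Big(\frac{uG}\gamma\Big)'.
\]
In particular it is centred. On $(0,u_0)$ we have $\gamma=\gamma_0+O(\delta)$ and
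$u\gamma'=O(\delta)$. Since $(G-\dot\gamma)^2=\dot\gamma^2+(uG^2)'$, the norms in
$L^2(0,u_0)$ satisfy $\|G-\dot\gamma\|_2=\|\dot\gamma\|_2$, and so
$\|G\|_2\le2\|\dot\gamma\|_2$. Thus the information is
$(1+o(1))N\gamma_0^{-2}\|\dot\gamma\|_2^2$. Now
$\dot\gamma=(\dot\mu+\gamma\bar{\dot\mu})/(1-\bar\mu_\Delta)$, and the running mean
is a bounded operator on $L^2$ by Hardy's inequality. From (\ref{L2}) we get
\[
\mathcal I\le\ell\,(1+\alpha_0)^2
\Big(\int_0^\infty(\phi+\gamma_0\bar\phi)^2+o(1)\Big).
\]
Let $\phi_*(x)=1$ for $x\le1$ and $\phi_*(x)=-\gamma_0x^{-1-\gamma_0}$ for $x>1$.
Then $\phi_*+\gamma_0\bar\phi_*=(1+\gamma_0)\one_{[0,1]}$, and $\phi_*$ is an $L^2$
limit of functions $\phi$ allowed in Lemma \ref{lem-low}. So the bound on
$\limsup\mathcal I/\ell$ can be brought arbitrarily close to
$(1+\alpha_0)^4/\alpha_0^2$. As $|\vartheta'|\to(1+\alpha_0)^2$ uniformly and $M$
is arbitrary, (\ref{vt}) gives the claim.

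\emph{The whole sample.} Repeat the construction with $\mu$ constant, $\phi$ in
place of $\phi_N$, $h=n_*/N$, $u_0=1$ and $\delta=\varepsilon n_*^{-1/2}$. Since
$h^\zeta=n_*^{-1/2}$, we have
$|b_m(\mu_\Delta)|\le C\delta e^{-mh}\le C\varepsilon m^{-\zeta}$. The laws belong
to $\cP$ for a small fixed $\varepsilon$ and large $N$. The same calculations give
$\mathcal I=O(n_*)$, and (\ref{vt}) completes the proof.
\end{proof}

For the spectral measure the unfavourable law need not change with $N$.

\begin{theorem}\label{thm-one}
Consider case {\rm(S)} and assume {\rm(\ref{k})}. For every sequence of estimators
$T_N$ of depth $k$ there is a law in $\cP$, independent of $N$, such that
\[
\limsup\ \ell\,\EE(T_N-\sigma(B))^2\ge V,\qquad\text{hence}\qquad
\limsup\ n_*\EE(T_N-\sigma(B))^2=\infty,
\]
whereas the group estimator with $n=[n_*]$ satisfies
\[
n_*\EE(\hat\sigma_N(B)-\sigma(B))^2\to V,\qquad
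\sqrt{n_*}\,(\hat\sigma_N(B)-\sigma(B))\Rightarrow\mathcal N(0,V).
\]
\end{theorem}

\begin{proof}
We may assume $T_N\in J$. Let $r_N(\mu)=\ell\,\EE(T_N-\vartheta)^2/V$ for the law
associated with $\mu$. For fixed $N$ this is continuous in $\mu$ for the uniform
norm. Start from a constant $\mu_0$ interior to $J$. Given $\mu_{i-1}$ and any
small $\eta_i>0$, the preceding proof and (\ref{small}) provide $N_i>N_{i-1}$ and
$\mu_i$ such that
\[
r_{N_i}(\mu_i)>1-1/i,\qquad\sup|\mu_i-\mu_{i-1}|\le\eta_i,\qquad
m^\zeta|b_m(\mu_i)-b_m(\mu_{i-1})|\le\eta_i .
\]
Choose the summable sequence $\eta_i$, term by term, so small that the
requirements on $\mu_i$ persist, that the uniform limit $\mu$ defines a law in
$\cP$, and that $r_{N_i}(\mu)>1-2/i$ for all $i$. This proves the first assertion.

For fixed $N$, (\ref{La}) and (\ref{Lb}) show that $x^{-d}|\phi_N(x)-1|$ is
bounded. So each difference $b_m(\mu_i)-b_m(\mu_{i-1})$ is $O(m^{-d})$, and
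$m^\zeta b_m(\mu)\to0$ by dominated convergence. For $n=[n_*]$ we have
$m^\zeta\sim\sqrt n$. Thus $n\hat\sigma_N(B)$ is binomial with success probability
$\sigma(B)+o(n^{-1/2})$, which gives the second assertion.
\end{proof}

\section{The asymptotic efficiency of estimators}\label{sec-up}

We attain the bound of Theorem \ref{thm-low} with a weighted mean of the $D_i$. In
case (S), $D_i$ is the empirical spectral measure of $B$. In case (T) it is a
harmonic moment statistic \cite{BSS}. Averaging over the threshold is also a known
device \cite{RS}. The new element is a small signed correction of the weights,
which reaches down to rank $k$ and removes the bias uniformly over $\cP$.

\begin{lemma}\label{lem-up}
Assume {\rm(\ref{k})}. Let $\Pi$ be a real $C^\infty$ function with compact support
in $(-\infty,0)$. There exist real $C^2$ functions $\Pi_N$, depending linearly on
$\Pi$ and vanishing on $[\log(1/\tau),\infty)$, such that
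\begin{equation}\label{Ua}
\sup_te^{d|t|}\,|\Pi_N^{(j)}(t)-\Pi^{(j)}(t)|\to0,\qquad j=0,1,2.
\end{equation}
Moreover, for each $C_0$,
\begin{equation}\label{Ub}
\int_\R\Pi_N(t)g(he^t)\,dt=o(\ell^{-1/2})
\end{equation}
uniformly over the measurable functions $g$ that satisfy
\begin{equation}\label{g}
|g|\le1,\qquad
\Big|s^2\int_0^\infty e^{-sv}vg(v)\,dv\Big|\le C_0s^{-\zeta}\quad\text{for all }s>0.
\end{equation}
\end{lemma}

The functions $\Pi_N$ are constructed explicitly in Section \ref{sec-proofs}. Let
$\omega$ be a $C^\infty$ probability density with compact support in $(0,1)$. We
apply the lemma to $\Pi(t)=e^t\omega(e^t)$ and define
\begin{equation}\label{est}
\varphi_N(u)=\frac{u\,\Pi_N(\log(v/h))}{(1-u)v^2},\qquad
\pi_i=\frac1N\varphi_N\Big(\frac i{N-1}\Big),\qquad
T(\omega)=\frac{\sum_{i\ge1}\pi_iD_i}{\sum_{i\ge1}\pi_i},
\end{equation}
with $\varphi_N(0)=\varphi_N(1)=0$. The denominator will be seen to tend to $1$.
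Since $\varphi_N(u)=0$ for $u\ge h/\tau=k/N$, we have $\pi_i=0$ for $i\ge k$. So
$T(\omega)$ has depth $k$.

\begin{proposition}\label{prop-up}
Assume {\rm(\ref{k})}. Let the law vary with $N$ in $\cP$ so that $a\to a^\circ$.
Then $T(\omega)$ is uniformly bounded for large $N$,
$\PP\{|T(\omega)-a|>\varepsilon\}=o(1/\ell)$ for every $\varepsilon>0$, and
\[
\limsup\ \ell\,\EE(T(\omega)-a)^2\le\int_0^1I_\omega(x)^2dx .
\]
Here, with $\gamma=1/a^\circ-1$,
\[
I_\omega(x)=
\begin{cases}
\displaystyle\sqrt{a^\circ(1-a^\circ)}\int_x^1\frac{\omega(y)}y\,dy
&\text{in case {\rm(S)}},\\[9pt]
\displaystyle\int_x^1\big((x/y)^\gamma-a^\circ\big)\frac{\omega(y)}y\,dy
&\text{in case {\rm(T)}}.
\end{cases}
\]
\end{proposition}

This proposition is also proved in Section \ref{sec-proofs}.

\begin{theorem}\label{thm-up}
In both cases {\rm(S)} and {\rm(T)}, condition {\rm(\ref{k})} implies
\[
\lim_{N\to\infty}\ell R_{N,k}=1 .
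\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm-low} only the upper bound is needed. As $J$ is compact, it is
enough to bound the risk of a given estimator along sequences of laws with
$a\to a^\circ$, uniformly in $a^\circ$. Let $\omega_1$ be supported in
$(1-\varepsilon,1)$. In case (S),
$\int I_{\omega_1}^2\le a^\circ(1-a^\circ)/(1-\varepsilon)^2$, and we let
$\varepsilon\to0$.

In case (T) take also a density $\omega_2\le2$ equal to $1$ on
$[\varepsilon,1-\varepsilon]$. Write $T_j=T(\omega_j)$ and define
\[
T^*=T_2+T_1(T_1-T_2).
\]
Let $\omega=a^\circ\omega_1+(1-a^\circ)\omega_2$. By linearity,
$T(\omega)=T_2+\lambda_N(T_1-T_2)$ with non-random $\lambda_N\to a^\circ$. So
$T^*-T(\omega)=(T_1-\lambda_N)(T_1-T_2)$, and by Proposition \ref{prop-up} this
has second moment $o(1/\ell)$. As $\varepsilon\to0$, $I_\omega(x)$ tends,
uniformly in $a^\circ$, to
\[
a^\circ(x^\gamma-a^\circ)
+(1-a^\circ)\Big(\frac{1-x^\gamma}\gamma+a^\circ\log x\Big)
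=a^\circ(1-a^\circ)(1+\log x),
\]
and it is dominated by $C(1+|\log x|)$. Hence
$\int I_\omega^2\to(a^\circ(1-a^\circ))^2$ uniformly in $a^\circ$.

Finally, project $T^*$ on the interval of possible values of $a$ and apply the map
$x\mapsto x/(1-x)$. Deviations of $T^*$ of any fixed size have probability
$o(1/\ell)$, so the bound on the mean squared error is multiplied by
$(1-a^\circ)^{-4}$. The result is $(a^\circ/(1-a^\circ))^2=\lim V$.
\end{proof}

\begin{corollary}\label{cor}
The following statements hold in both cases {\rm(S)} and {\rm(T)}.
\begin{enumerate}
\item If $k=[N^r]$ and $0<r<2\zeta/(1+2\zeta)$, then
\[
R_{N,k}\sim\frac1k\Big(1-\frac r{2\zeta(1-r)}\Big)^{-1}.
\]
\item If $k/n_*$ is bounded away from $0$ and $\infty$, then
\[
R_{N,k}\sim\frac{2\zeta}{(1+2\zeta)^2}\,\frac{\log N}{k\log\log N}.
\]
\item For any sequence $1\le k\le N$ we have $\liminf n_*R_{N,k}>0$, and
\[
R_{N,k}=O(1/n_*)\quad\Longleftrightarrow\quad\liminf\frac k{n_*\log N}>0 .
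\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the first statement, $\ell\le k$ keeps $\tau$ away from $0$. So
$\log\ell\sim r\log N$, and we substitute this in (\ref{ell}). In the second,
$x=n_*/\ell\to\infty$ satisfies
\[
x\log x=\frac{n_*}k\,\frac{2\zeta}{1+2\zeta}\Big(\frac{\log N}{1+2\zeta}+\log x\Big),
\]
so $\log x\sim\log\log N$ and the formula follows.

For the third, note that $R_{N,k}$ is non-increasing in $k$. Theorem
\ref{thm-low} gives $\liminf n_*R_{N,k}>0$. If $k=o(n_*\log N)$ along a
subsequence, the same theorem applied to $\max(k,[n_*])$ gives
$n_*R_{N,k}\to\infty$ along it.

Conversely, let $k\ge cn_*\log N$ and take $n=[\min(n_*,k/(8\log N))]$ groups. The
average in (\ref{group}) estimates $a$ with mean squared error at most
$1/n+A^2m^{-2\zeta}=O(1/n_*)$. It can be computed at depth $k$ if every group
contains two of the $k$ largest observations; otherwise we replace it by $0$. The
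positions of these observations form a uniform random subset of size $k$, and each
group contains two disjoint parts of size at least $N/(4n)$. So the replacement
has probability at most $2ne^{-k/(4n)}\le2/N$. Projection and the Lipschitz map
$a\mapsto\vartheta$ finish the proof.
\end{proof}

\begin{remark}
Take case (S), $\zeta=1$ and the original choice $n=m=[\sqrt N]$ of \cite{DPR}.
The group estimator has normalized maximal risk $(1+o(1))/\sqrt N$ over $\cP$. By
Corollary \ref{cor}, the best estimator built on the same number of largest
observations has asymptotically twice this risk.
\end{remark}

\begin{remark}
The weights in (\ref{est}) depend on $\zeta$ but not on $A$. We do not treat
adaptation to an unknown $\zeta$. For $k\ge cn_*\log N$ we have found the order of
the risk, but not its constant.
\end{remark}

\section{Proofs}\label{sec-proofs}

\noindent\textit{Preliminary remarks}
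\medskip

Assume (\ref{k}) and set
\[
p=\frac{1+2\zeta}\pi\log\frac{n_*}\ell,\qquad q=\frac{2\zeta}\pi\log\frac N\ell .
\]
Then $p\to\infty$, $q-p\to\infty$, and
\begin{equation}\label{pq}
p/q=\tau,\qquad e^{\pi(q-p)/2}=\sqrt\ell,\qquad e^{-\pi p/2}=h^\zeta\sqrt\ell .
\end{equation}
We take $N$ so large that $p\ge1$. With the principal branch of the arctangent,
define
\[
L(w)=\int_p^q\Big(\frac wx-\arctan\frac wx\Big)dx\quad(\re w>0),\qquad
\Omega(z)=\exp L(z+d+1).
\]
We write $y=\im z$, $\Sigma=\{z:|\re z|\le d\}$ and
$\Lambda(y)=(|y|-p)_+-(|y|-q)_+$.

\begin{lemma}\label{lem-omega}
{\rm(i)} For each $N$, the function $\tau^z\Omega(z)$ and its reciprocal are
bounded and analytic in $\re z>-d-1$.

{\rm(ii)} $\Omega\to1$ locally uniformly in $\Sigma$.

{\rm(iii)} In $\Sigma$ we have
$(2+|y|)^{-C}\le|\Omega(z)|e^{\pi\Lambda(y)/2}\le(2+|y|)^C$.
\end{lemma}

\begin{proof}
We have $L(w)=w\log(1/\tau)-\int_p^q\arctan(w/x)\,dx$, and the real part of the
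arctangent lies in $(0,\pi/2)$ in the right half-plane. This gives (i). For
bounded $w$ the integrand defining $L$ is $O(x^{-3})$, so $L(w)=O(p^{-2})$. This
gives (ii).

As $\re w\downarrow0$ with $\im w=y$, the real part of $\arctan(w/x)$ tends to
$\pi/2$ if $x<|y|$ and to $0$ if $x>|y|$. Hence $\re L(w)\to-\pi\Lambda(y)/2$.
Next,
\[
\re L'(w)=\frac12\log\Big|\frac{1+w^2/p^2}{1+w^2/q^2}\Big|,\qquad
\frac{\re w}{2|w|}\le\Big|1+\frac{w^2}{x^2}\Big|\le1+|w|^2\quad(x\ge1).
\]
The lower estimate is clear for $x\ge2|w|$. For $x<2|w|$ it follows from
$|w+ix||w-ix|\ge x\re w$. Thus $|\re L'(w)|\le C\log(2+|y|)+|\log\re w|$ for
$0<\re w\le2d+1$. Integration along a horizontal segment gives (iii).
\end{proof}

We separate low and high frequencies with the even entire functions
\[
\chi_b(z)=\frac1{\sqrt\pi}\int_{-b}^be^{(z-ix)^2}dx,\qquad b>0.
\]
The same expression with the integral over $\R$ equals $1$. So in $\Sigma$
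\begin{equation}\label{chi}
|\chi_b(z)|\le Ce^{-(|y|-b)_+^2},\qquad|1-\chi_b(z)|\le Ce^{-(b-|y|)_+^2}.
\end{equation}
Call a sequence of functions on $\Sigma$ \emph{negligible} if it is bounded by
$C(2+|y|)^C$ and tends to $0$ locally uniformly. The following six sequences are
negligible:
\begin{align}
&\Omega-1,&&e^{\pi(q-p)/2}(1-\chi_q)\Omega,&&e^{\pi(|y|-p)/2}\chi_q\Omega,\label{negU}\\
&\chi_p/\Omega-1,&&e^{-\pi(q-p)/2}/\Omega,&&e^{\pi(p-|y|)/2}(1-\chi_p)/\Omega.\label{negL}
\end{align}
This follows from Lemma \ref{lem-omega}, (\ref{chi}) and the relations
\begin{gather*}
0\le\Lambda(y)\le\min\{(|y|-p)_+,\,q-p\},\qquad q-p-\Lambda(y)\le(q-|y|)_+,\\
|y|-p-\Lambda(y)=(|y|-q)_+-(p-|y|)_+,
\end{gather*}
because $e^{\pi x/2-x^2}$ is bounded for $x\ge0$ and tends to $0$ at infinity.

We use the transform $\tilde F(z)=\int_\R e^{zt}F(t)\,dt$. Its inverse is
$(2\pi i)^{-1}\int e^{-zt}\tilde F(z)\,dz$, taken along a vertical line. If
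$\tilde F$ is analytic near $\Sigma$, moving the line to $\re z=\pm d$ gives
\begin{equation}\label{inv}
|F^{(j)}(t)|\le Ce^{-d|t|}\sup_\Sigma(1+|z|)^4|\tilde F(z)|,\qquad j=0,1,2.
\end{equation}
The transform of a $C^\infty$ function with compact support decreases in $\Sigma$
faster than any power. If it is multiplied by a negligible sequence, the supremum
in (\ref{inv}) therefore tends to $0$. All transforms below commute with complex
conjugation, so their inverses are real.

\begin{proof}[Proof of Lemma \ref{lem-low}]
The function $\psi(t)=-e^t\phi'(e^t)$ has integral $1$ and compact support in
$[\log c_0,\infty)$. Define $\psi_1$ and $\psi_2$ by
\[
\tilde\psi_1(z)=\frac{\tilde\psi(z)}{\Omega(-z)},\qquad
\tilde\psi_2=\chi_p\tilde\psi_1 .
\]
By Lemma \ref{lem-omega}(i), for fixed $N$ we have
$\tilde\psi_1(z)=O((c_0/\tau)^{\re z}(1+|z|)^{-2})$ in $\re z\le0$. Moving the line
of integration to the left shows that $\psi_1(t)=0$ for $t\le\log(c_0/\tau)$. The
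first two sequences in (\ref{negL}) give, uniformly in $t$,
\[
|\psi_2(t)-\psi(t)|\le o(1)e^{-d|t|},\qquad|\psi_1(t)|\le o(\sqrt\ell)e^{-d|t|}.
\]
In particular $\beta_N=\int\psi_2\to1$. Set
\[
\phi_N(x)=1-\frac1{\beta_N}\int_{-\infty}^{\log x}(\psi_2-\psi_1)(t)\,dt .
\]
Then (\ref{Lb}) holds. For $x\le c_0/\tau$ we have
$\phi_N(x)-\phi(x)=\int_{-\infty}^{\log x}(\psi-\psi_2/\beta_N)$. The integrand is
$o(1)e^{-d|t|}$ and its integral over $\R$ is zero, which proves (\ref{La}).

Finally, Fubini's theorem and the inversion formula give
\begin{align*}
\int_0^\infty se^{-sx}\phi_N(x)\,dx-1
&=\frac1{\beta_N}\int_\R\exp(-se^t)(\psi_1-\psi_2)(t)\,dt\\
&=\frac1{2\pi i\beta_N}\int_{\re z=-\zeta}
\tilde\psi(z)\,\frac{1-\chi_p(z)}{\Omega(-z)}\,\Gamma(-z)s^z\,dz .
\end{align*}
On this line $|\Gamma(-z)|\le C(2+|y|)^Ce^{-\pi|y|/2}$ by Stirling's formula. By
the third sequence in (\ref{negL}), the integral is $o(e^{-\pi p/2})s^{-\zeta}$,
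uniformly in $s$. In view of (\ref{pq}) this is (\ref{Lc}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-up}]
Define $\Pi_N$ by $\tilde\Pi_N=\Omega\tilde\Pi$. For fixed $N$ we have
$\tilde\Pi_N(z)=O(\tau^{-\re z}(1+|z|)^{-2})$ in $\re z\ge0$. Moving the line to
the right shows that $\Pi_N(t)=0$ for $t\ge\log(1/\tau)$. The first sequence in
(\ref{negU}) gives (\ref{Ua}).

The kernel $K(t)=\exp(2t-e^t)$ has transform $\Gamma(2+z)$ on the imaginary axis.
The function $1/\Gamma(2+z)$ is entire and bounded by $C(2+|y|)^Ce^{\pi|y|/2}$ in
$\Sigma$. So $\Pi_N=K*\nu_1+\nu_2$, where
\[
\tilde\nu_1=\frac{\chi_q\Omega\tilde\Pi}{\Gamma(2+z)},\qquad
\tilde\nu_2=(1-\chi_q)\Omega\tilde\Pi .
\]
By the last two sequences in (\ref{negU}),
\[
|\nu_1(t)|\le o(e^{\pi p/2})e^{-d|t|},\qquad|\nu_2(t)|\le o(\ell^{-1/2})e^{-d|t|}.
\]
Condition (\ref{g}) with $s=e^{-x}/h$ reads
$|\int K(t-x)g(he^t)\,dt|\le C_0h^\zeta e^{\zeta x}$. Since $d>\zeta$, the integral
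in (\ref{Ub}) is $o(e^{\pi p/2}h^\zeta)+o(\ell^{-1/2})$. By (\ref{pq}) both terms
are $o(\ell^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-up}]
\emph{The weights.} Put $\omega_N(y)=h\varphi_N(hy)$, extended by zero for
$hy>1$. For $u=hy$,
\[
\omega_N(y)=\frac1y\,\frac{u^2}{(1-u)v^2}\,\Pi_N\big(\log y+\log(v/u)\big).
\]
Here $v/u$ is analytic in $u$ near $0$, with value $1$ at $0$, and $u\le k/N\to0$
on the support. By (\ref{Ua}), $\omega_N\to\omega$ locally uniformly and
\begin{equation}\label{om}
y^j|\omega_N^{(j)}(y)|\le Cy^{-1}\min(y,1/y)^3,\qquad j=0,1,2.
\end{equation}
We have $\pi_i=\ell^{-1}\omega_N(i/\ell')$ with $\ell'=h(N-1)\sim\ell$. Hence
$\sum\pi_i\to1$ and $\sum|\pi_i|\le C$, so $T(\omega)$ is bounded. For $M>1$, the
indices outside $[\ell/M,M\ell]$ contribute at most $C/M$ to $\sum|\pi_i|$. With
$w_0=0$ and $w_i=\pi_i/i$, (\ref{om}) also gives
\begin{equation}\label{w}
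|w_i|+i|w_i-w_{i-1}|\le C\ell^{-2}(1+i/\ell)^{-3},\qquad i\ge1 .
\end{equation}
It suffices to prove the remaining assertions with $X=\sum\pi_i(D_i-a)$ in place
of $T(\omega)-a$.

\emph{The bias.} Let $g(v)=(u/v)(\varrho(u)-a)$ and
$F(s)=s^2\int_0^\infty e^{-sv}vg(v)\,dv$. Since $|g|\le1$, we have
$|F^{(j)}(s)|\le C_js^{-j}$ for all $j\ge0$. By (\ref{am}),
$F(m-1)=(1-1/m)(a_m-a)$, so $|F(s)|\le As^{-\zeta}$ at the positive integers. For
real $s\ge1$, use Lagrange interpolation at the $j=\lceil\zeta\rceil$ consecutive
integers starting from $\lceil s\rceil$. The interpolating polynomial is
$O(s^{-\zeta})$ at $s$ and the remainder is $O(s^{-j})$. For $s<1$ we have
$|F(s)|\le1$. Thus $g$ satisfies (\ref{g}) with $C_0=C_0(\zeta,A)$. By the
definition of $\varphi_N$ and (\ref{Ub}),
\begin{equation}\label{b1}
\int_0^1\varphi_N(u)(\varrho(u)-a)\,du=\int_\R\Pi_N(t)g(he^t)\,dt=o(\ell^{-1/2}).
\end{equation}

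The density of $U_{(i+1)}$ is $N\binom{N-1}iu^i(1-u)^{N-1-i}$. Therefore
$\EE X=\int_0^1(\mathcal B\varphi_N)(\varrho-a)\,du$, where $\mathcal B$ is the
Bernstein operator of degree $N-1$. For the convex function $e_x(u)=(x-u)_+$,
$0\le x\le1$, we have $\mathcal Be_x\ge e_x$ and
\[
\int_0^1(\mathcal Be_x-e_x)\,du
=\frac1N\sum_{i=0}^{N-1}\Big(x-\frac i{N-1}\Big)_+-\frac{x^2}2\le\frac xN .
\]
Since $\varphi_N=\int_0^1e_x\varphi_N''(x)\,dx$, (\ref{om}) yields
\[
\int_0^1|\mathcal B\varphi_N-\varphi_N|\,du
\le\frac1N\int_0^1x|\varphi_N''(x)|\,dx\le\frac C\ell .
\]
With (\ref{b1}) this gives $\EE X=o(\ell^{-1/2})$.

\emph{First order behaviour.} For each $s>0$ we have $F(s/h)\to0$. By uniqueness
of the Laplace transform, the bounded functions $y\mapsto g(hy)$ tend to $0$ in
the weak-$*$ topology of $L^\infty(0,\infty)$. So the integral of
$y(1-\varrho(hy))$ over any bounded interval tends to that of $(1-a^\circ)y$.
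These functions are monotone, and hence
\begin{equation}\label{first}
\varrho(hy)\to a^\circ\quad\text{locally uniformly in }y\in(0,\infty).
\end{equation}
In case (T), the function $H(u)=\int_0^udw/Q(w)$ satisfies $Q=u\varrho/H$ and
$(\log H)'=1/(u\varrho)$ almost everywhere. So, locally uniformly in $x,y>0$,
\begin{equation}\label{Q}
\frac{Q(hy)}{Q(hx)}=\frac{y\varrho(hy)}{x\varrho(hx)}
\exp\Big(-\int_x^y\frac{dw}{w\varrho(hw)}\Big)\to\Big(\frac xy\Big)^{\gamma}.
\end{equation}
Fix $\varepsilon>0$ and $M>1$. By binomial tail bounds,
$|NU_{(i)}/i-1|\le\varepsilon$ for all $i\in[\ell/M,2M\ell]$, outside an event of
probability $O(\ell e^{-c\ell})$. Hoeffding's inequality, applied conditionally on
$U_{(i+1)}$, and (\ref{first}) now give
\begin{equation}\label{lln}
\PP\Big\{\max_{\ell/M\le i\le M\ell}|D_i-a|>\varepsilon\Big\}=O(\ell e^{-c\ell}).
\end{equation}
Off this event $|X|\le C(\varepsilon+1/M)$. This proves the assertion on
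deviations.

\emph{The variance.} Write $f_{j,i}=f(\xi_{(j)},\xi_{(i)})-a$, $Z_0=0$ and
$Z_i=i(D_i-a)$. Then $X=\sum w_iZ_i$ and $|Z_i|\le i$. Let $X_j$ be the same sum,
with the same weights, computed after deleting $\xi_{(j)}$ from the sample. It is
well defined since $k<N$. The Efron--Stein inequality \cite[Th.~3.1]{BLM} bounds
the variance of a function of independent variables by the sum, over the
variables, of its mean squared distances to arbitrary functions not depending on
that variable. Applied to the pairs $(\xi_i,U_i)$, it gives
\[
\operatorname{Var}X\le\sum_{j=1}^N\EE(X-X_j)^2 .
\]
The deletion leaves $Z_i$ unchanged for $i\le j-2$ and turns it into
$Z_{i+1}-f_{j,i+2}$ for $i\ge j-1$. Summation by parts gives
\begin{equation}\label{diff}
X-X_j=\sum_{i\ge j-1}w_if_{j,i+2}+w_{j-1}Z_{j-1}+\sum_{i\ge j}(w_i-w_{i-1})Z_i .
\end{equation}
By (\ref{w}), $\ell|X-X_j|\le C(1+j/\ell)^{-2}$. This bound permits dominated
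convergence in what follows.

Let $j=\lceil x\ell\rceil$ with $x>0$ fixed. By (\ref{w}) and (\ref{lln}), the last
two terms of (\ref{diff}) are $o(1/\ell)$ in probability. In case (T), (\ref{Q})
shows that $\ell$ times the first term tends in probability to $I_\omega(x)$ for
$x<1$, and to $0$ for $x\ge1$. So
$\limsup\ell\operatorname{Var}X\le\int_0^1I_\omega^2$.

In case (S), $f_{j,i}=Z_j-Z_{j-1}$ does not depend on $i$, and its square equals
$a(1-a)+(1-2a)(Z_j-Z_{j-1})$. With $W(x)=\int_x^\infty\omega(y)\,dy/y$ we obtain
\[
\ell\operatorname{Var}X\le\frac1\ell\sum_{j\ge1}W(j/\ell)^2
\big\{a(1-a)+(1-2a)\EE(Z_j-Z_{j-1})\big\}+o(1).
\]
The function $W^2$ is Lipschitz and vanishes on $[1,\infty)$, and
$\max_{j\le\ell}\EE|Z_j|=o(\ell)$ by (\ref{lln}). After summation by parts, the
second term in the braces therefore contributes $o(1)$. The first contributes
$\int_0^1I_\omega^2+o(1)$. Together with the bound on $\EE X$, this proves the
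proposition.
\end{proof}

\end{document}
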